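# THE BREAKDOWN LEVEL OF NON-CONVEX TV DENOISING UNDER SALT-AND-PEPPER NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much salt-and-pepper noise can be removed by the non-convex total variation model of Jung, Jeong and Yun. Let its gradient and Hessian terms have weights $c_1,c_2\ge0$ and exponents $q_1,q_2\in(0,1]$. We consider global minimizers, independent noise with salt and pepper equally likely, and a continuous scene, not uniformly mid-grey, sampled on ever finer grids. Up to constant factors, the fraction of clean pixels needed for a given small mean absolute error is
$$(1+c_2)^{-1/q_2}\exp\big(-\Theta(\tau^{4/3})\big),\qquad \tau=\inf_{w\ge1}\big(c_1w^{1-q_1}+c_2w^{-q_2}\big).$$
In particular, no fixed weights work at all noise levels.

## 1. Introduction.

Salt-and-pepper noise turns a random set of pixels black or white and leaves the others intact. If the clean image avoids the two extreme values, the intact pixels can be recognized, a fact exploited by two-phase methods [3]. Any positive fraction of them then suffices to approximate a finely sampled continuous scene.

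Variational models with an $\ell_1$ fidelity term, such as TV$\ell_1$, dispense with this detection step [4, 14]. Convergence rates are known when the corrupted set is small [8], and minimizers under concave regularization are described in [15]. Jung, Jeong and Yun [10] combined $\ell_1$ fidelity with the non-convex hybrid regularizer of [16] to obtain the NCTV$\ell_1$ model. In their image experiments, one parameter setting serves all noise levels from 20% to 40%, whereas TV$\ell_1$ is retuned for each level.

We ask how far this robustness extends. For global minimizers under symmetric independent noise, we prove a recovery bound (Theorem 3.1) and a breakdown bound (Theorem 4.1), both uniform in the weights on sufficiently large grids. Together they give the law stated in the abstract (Corollary 5.1). The number $\tau$ is the cost per unit length of the cheapest edge profile, and it couples the two regularizers when $q_1<1$. For example, fix $c_1>0$ and let the clean fraction $\varepsilon$ tend to zero. Then $c_2$ must grow like a power of $1/\varepsilon$ if $q_1=1$, but only like a power of $\log(1/\varepsilon)$ if $q_1<1$.

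The closest earlier work is in statistical physics. Under the box constraint the impulses act as a random external field, and such fields destroy order in two dimensions [1, 9]. For the Ising model with a Gaussian field, Ding and Wirth [6] found the exponent $4/3$ in the correlation length. It comes from the Leighton–Shor theorem [12, 17], and it also appears for the random-bond Potts model [18]. The proof of loss of order in [6] relies on monotonicity, which the Hessian term lacks. Dario, Harel and Peled [5] treat non-monotone systems with Gaussian fields, but their rate is a power of an iterated logarithm of the system size. Moreover, an argument that cuts the image along a sharp interface pays $c_1+c_2$ per unit length, which can be far larger than $\tau$.

From [6] we take a Gaussian estimate and the idea of building an interface from thin triangles with disjoint test regions. Changing the field together with the configuration is an idea of Ding and Zhuang [7]. To reach the correct dependence on both weights, we join two minimizers across a wide layer at cost $O(1+\tau)$ per unit length. A coupling of the noise takes the place of monotonicity.

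Throughout, $K$ and $\kappa$ denote positive constants that depend only on $q_1,q_2$ and may change from line to line. We abbreviate $q=q_2$, and $\operatorname{osc}_Sg=\max_Sg-\min_Sg$.

## 2. NCTV$\ell_1$ model and its edge cost.

Let $\Omega=\{1,\dots,N\}^2$, where $N\ge2$ is a power of two, and let $n=N^2$. We rescale the grey range $[0,C]$ of [10] to $[-1,1]$, which multiplies $c_j$ by $(C/2)^{q_j-1}$. With $U=[-1,1]^\Omega$, the model is
$$\min_{u\in U}F(u),\qquad F(u)=R(u)+\|u-b\|_1,\tag{1}$$
where
$$R(u)=\sum_{i\in\Omega}r_i(u),\qquad r_i(u)=c_1\|(\nabla u)_i\|^{q_1}+c_2\|(\nabla^2u)_i\|^{q_2}.$$
Here $\nabla u=(u_x,u_y)$, $\nabla^2u=(u_{xx},u_{xy},u_{yy})$, and $\|\cdot\|$ is the Euclidean norm. The differences $u_{xx},u_{yy}$ are centered and the others are forward. A difference is zero if its stencil leaves $\Omega$. Since $q_1,q_2\le1$,
$$r_i(u+v)\le r_i(u)+r_i(v),\qquad r_i(au)\le r_i(u)\quad(|a|\le1).\tag{2}$$

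Let $f\in U$ be the clean image and let $\xi$ be uniform on $\{-1,1\}^\Omega$. Each pixel is independently clean with probability $\varepsilon\in(0,1]$. We observe $b_i=f_i$ at clean pixels and $b_i=\xi_i$ elsewhere, so the noise level is $1-\varepsilon$. A random $\hat u\in U$ is a *$\rho$-minimizer* if
$$\mathbb EF(\hat u)\le\mathbb E\min_UF+\rho n.$$
Global minimizers, with any rule for ties, are the case $\rho=0$.

The results are expressed through
$$L=(1+c_2)^{1/q_2},\qquad\tau=\inf_{w\ge1}\big(c_1w^{1-q_1}+c_2w^{-q_2}\big).$$
Up to constants, the expression in the infimum is the cost per unit length of a linear ramp of width $w$. The next lemma shows that no profile is essentially cheaper. Write $V(u)=\sum_{i\sim j}|u_i-u_j|$, summed over pairs of adjacent pixels, and $V_Q(u)$ for the same sum within a square $Q$.

**Lemma 2.1.** *If $N\ge L$ and $u\in U$, then*
$$c_2\sum_{i\sim j}|u_i-u_j|^{1+q}\le8R(u)+16N,\tag{3}$$
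$$\tau V(u)\le12R(u)+16N.\tag{4}$$

*Proof.* Consider one row $u_1,\dots,u_N$. Put $d_j=u_{j+1}-u_j$, $\psi_j=|d_j|^q\operatorname{sgn}d_j$ and $E=\sum_j|d_j-d_{j-1}|^q$. The average of the $d_j$ has modulus at most $4/N$, so $|\psi_j|\le4N^{-q}+E$. Also $|\psi_j-\psi_{j-1}|\le2|d_j-d_{j-1}|^q$. Summation by parts gives
$$\sum_j|d_j|^{1+q}=u_N\psi_{N-1}-u_1\psi_1-\sum_{j=2}^{N-1}u_j(\psi_j-\psi_{j-1})\le4E+8N^{-q}.$$
Adding over all rows and columns and using $c_2\le N^q$ proves (3).

For $0<d\le2$, the choice $w=2/d$ gives $\tau d\le2c_1d^{q_1}+c_2d^{1+q}$. Summing this over adjacent pairs proves (4). ∎

## 3. Recovery by NCTV$\ell_1$.

Theorem 3.1 bounds the error in terms of an arbitrary approximation $g$ of the clean image.

**Theorem 3.1.** *There are $K,\kappa_0>0$, depending only on $q_1,q_2$, with the following property. Let $N\ge L$ and put*
$$\mu=L^{-1}e^{-\kappa_0\tau^{4/3}}+N^{-1}.$$
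*For all $f,g\in U$, every $\rho$-minimizer satisfies*
$$\mathbb E\|\hat u-f\|_1\le\|g-f\|_1+\frac{R(g)+\rho n+K\mu n}{\varepsilon}.$$

The proof rests on a bound for the gain from fitting pure noise, which is also needed in Section 4.

**Proposition 3.2.** *With a suitable $\kappa_0$, for all $N\ge L$,*
$$H:=\mathbb E\max_{u\in U}\big(2\langle\xi,u\rangle-R(u)\big)\le K\mu n.$$

We use the following estimate [6, Proposition 2.2 and (11)]. Let $h$ be an array of independent standard Gaussians on an $m\times m$ box $B\subset\mathbb Z^2$, and let $\partial A$ denote the edge boundary of $A$ in $\mathbb Z^2$. Then
$$S_B=\max_{\emptyset\ne A\subset B}\frac{|\sum_{i\in A}h_i|}{|\partial A|}\quad\text{satisfies}\quad\mathbb P\big(S_B>K(\log2m)^{3/4}+s\big)\le2e^{-s^2/2}\quad(s>0).\tag{5}$$
The statement in [6] concerns connected sets. It extends to all sets because distinct components have disjoint edge boundaries.

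*Proof of Proposition 3.2.* Let $h$ be standard Gaussian on $\Omega$ and let $\lambda=\sqrt{2\pi}$. Conditioning on the signs of $h$, Jensen's inequality gives $H\le\mathbb E\max_U(\lambda\langle h,u\rangle-R(u))$.

Let $\Pi_\ell$ be the orthogonal projection onto arrays that lie in $\operatorname{span}\{1,x,y,xy\}$ on each dyadic square of side $\ell$. Let $A_\ell$ be averaging on these squares. Let $\ell_0\le N$ be the largest power of two not exceeding $\max\{1,L(1+\tau)^{-1/q}\}$, and decompose
$$u=(I-\Pi_{\ell_0})u+(\Pi_{\ell_0}-A_{\ell_0})u+A_{\ell_0}u.$$
For each of these three operators $T$, we find a random variable $X$, not depending on $u$, such that
$$\lambda\langle h,Tu\rangle\le\tfrac13(R(u)+N)+X\quad(u\in U),\qquad\mathbb EX\le K\frac n{\ell_0}e^{-\kappa\tau^{4/3}}+KN.\tag{6}$$
This suffices, because $1/\ell_0\le2(1+\tau)^{1/q}/L$ and the power of $1+\tau$ is absorbed by decreasing $\kappa$.

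*Step 1: fine scales.* If $\ell_0=1$, then $I-\Pi_{\ell_0}=0$. Otherwise $1+c_2\ge(1+\tau)\ell_0^q\ge2^q$, whence
$$c_2\ge\kappa(1+\tau)\ell_0^q.\tag{7}$$
Let $Q$ be a dyadic square of side $2\le\ell\le\ell_0$, and put $E_Q=\sum_{i\in Q}\|(\nabla^2u)_i\|^q$. On a row of $Q$, the array $u$ differs from its chord by at most
$$\min\Big\{2,\ \ell\sum|u_{xx}|\Big\}\le2\ell^q\sum|u_{xx}|^q,$$
with sums taken along that row. The same holds for columns.

On $Q$ we have $\Pi_\ell=P_xP_y$, where $P_x,P_y$ project rows and columns onto affine functions and have matrix entries of modulus at most $4/\ell$. Since $I-P_xP_y=(I-P_x)+P_x(I-P_y)$,
$$\sum_Q|u-\Pi_\ell u|\le K\ell^{1+q}E_Q.$$
As in the multiwavelet expansion of [2], let $D_Q$ be the restriction of $\Pi_{\ell/2}-\Pi_\ell$ to $Q$. It is an orthogonal projection of rank at most 12, and $D_Qu=\Pi_{\ell/2}(u-\Pi_\ell u)$ on $Q$. The entries of $\Pi_{\ell/2}$ have modulus at most $K/\ell^2$, so
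$$\|D_Qu\|\le\min\{\ell,\ K\ell^qE_Q\}.$$
Put $Z_Q=\|D_Qh\|$. For every $t\ge0$,
$$\langle h,D_Qu\rangle\le Kt\ell^qE_Q+\ell(Z_Q-t)_+,\qquad\mathbb E(Z_Q-t)_+\le Ke^{-t^2/4}.\tag{8}$$
Take $t=t_\ell=\kappa_1(1+\tau)(\ell_0/\ell)^{q/2}$ and sum over $Q$ and dyadic $\ell$. By (7), the first terms total at most $R(u)/(3\lambda)$ if $\kappa_1$ is small. The remaining terms have total expectation at most
$$K\sum_\ell\frac n\ell e^{-t_\ell^2/4}\le K\frac n{\ell_0}e^{-\kappa\tau^2}.$$

*Step 2: the scale $\ell_0$.* If $z$ is an array with mean $\bar z$ on a square $Q$ of side $\ell$, joining any two pixels along a row and a column gives
$$\sum_Q|z-\bar z|\le\ell\,V_Q(z).\tag{9}$$
On a dyadic square $Q$ of side $\ell_0$, the Euclidean norm of $(\Pi_{\ell_0}-A_{\ell_0})u=\Pi_{\ell_0}(u-A_{\ell_0}u)$ is therefore at most $\min\{\ell_0,KV_Q(u)\}$. This projection has rank at most 3 on $Q$.

Split as in (8), now with $t=\kappa_1\tau$. By (4), the first terms total at most $(R(u)+N)/(3\lambda)$ for small $\kappa_1$. The others have total expectation at most $K(n/\ell_0)e^{-\kappa\tau^2}$.

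*Step 3: coarse scales.* Regard the dyadic squares $Q$ of side $\ell_0$ as the pixels of a coarse grid. Let $z_Q$ be the mean of $u$ on $Q$ and let $h_Q=\ell_0^{-1}\sum_{i\in Q}h_i$. The $h_Q$ are independent standard Gaussians, and $\langle h,A_{\ell_0}u\rangle=\ell_0\sum_Qh_Qz_Q$. Comparing corresponding pixels of adjacent squares gives $\ell_0V(z)\le2V(u)$.

Let $m$ be the largest power of two not exceeding $\min\{N/\ell_0,e^{\kappa_2\tau^{4/3}}\}$. Divide the coarse grid into boxes $B$ of side $m$, and let $\bar z$ be the mean of $z$ on $B$. At the end of a row, $|z-\bar z|$ is at most its row average plus the variation of that row. By (9), its sum along a side of $B$ is at most $2V_B(z)$. Thus $z-\bar z$, extended by zero outside $B$, has variation at most $9V_B(z)$.

Decompose its positive and negative parts into level sets. With $t=\kappa_1\tau$ and $V_B(z)\le4m^2$, we obtain
$$\sum_{Q\in B}h_Qz_Q\le9S_BV_B(z)+\Big|\sum_{Q\in B}h_Q\Big|\le9tV_B(z)+36m^2(S_B-t)_++\Big|\sum_{Q\in B}h_Q\Big|.$$
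Multiply by $\ell_0$ and sum over the $n/(\ell_0m)^2$ boxes. By (4), the first terms total at most $(R(u)+N)/(3\lambda)$ for small $\kappa_1$. If $\kappa_2$ is then chosen small, (5) gives $\mathbb E(S_B-t)_+\le Ke^{-\kappa\tau^2}$. The other terms therefore have total expectation at most
$$\frac n{\ell_0}\Big(Ke^{-\kappa\tau^2}+\frac1m\Big)\le K\frac n{\ell_0}e^{-\kappa\tau^{4/3}}+2N.$$
This proves (6) in all three cases. ∎

*Proof of Theorem 3.1.* Put $D(u)=\|u-b\|_1$. For fixed $u\in U$, its mean is $\bar D(u)=\varepsilon\|u-f\|_1+(1-\varepsilon)n$. Hence
$$\mathbb E\bar D(\hat u)\le R(g)+\bar D(g)+\rho n+\mathbb E\max_U(\bar D-D-R).$$
We bound the last term by symmetrization and contraction [11]. It is at most
$$\mathbb E\max_{u\in U}\Big(\sum_i\sigma_i\phi_i(u_i)-R(u)\Big),\qquad\phi_i(a)=|a-b_i'|-|a-b_i|,$$
where $b'$ is an independent copy of $b$ and the $\sigma_i$ are independent fair signs. Each $\phi_i$ is 2-Lipschitz. So, for any continuous $\Phi$,
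$$\mathbb E_{\sigma_i}\max_u\big(\Phi(u)+\sigma_i\phi_i(u_i)\big)\le\tfrac12\max_{u,v}\big(\Phi(u)+\Phi(v)+2|u_i-v_i|\big)=\mathbb E_{\sigma_i}\max_u\big(\Phi(u)+2\sigma_iu_i\big).$$
Applying this one pixel at a time bounds the term by $H$, and Proposition 3.2 completes the proof. ∎

## 4. Breakdown of NCTV$\ell_1$.

Theorem 4.1 is the converse. It holds for every clean image, and it compares the error with $\|f\|_1$, the error made by returning a blank mid-grey image.

**Theorem 4.1.** *There are $K_1,K>0$, depending only on $q_1,q_2$, with the following property. Let $N\ge L$, $0<\delta<1$ and*
$$\varepsilon+\rho\le L^{-1}\exp\Big(-K_1\Big(\frac{1+\tau}{\delta^2}\Big)^{4/3}\Big).\tag{10}$$
*For every $f\in U$, every $\rho$-minimizer satisfies*
$$\mathbb E\|\hat u-f\|_1\ge\tfrac12\|f\|_1-\delta n\qquad\text{and}\qquad\|\mathbb E\hat u\|_1\le(\delta+K\mu)n.$$

When $\mu$ is small, the second inequality says that the average reconstruction is almost blank.

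For the proof, we join $\hat u$ to an oppositely biased reconstruction along random curves. We then alter the noise in favor of the joined image without changing its distribution. If $\hat u$ were strongly biased, the joined image would beat the expected optimum.

**Reduction to pure noise.** Assume the hypotheses of the theorem, with $K_1\ge\kappa_0$. Put
$$G(\xi)=\max_{u\in U}\big(\langle\xi,u\rangle-R(u)\big)\ge0,\qquad\rho'=4\varepsilon+\rho\le4\mu.$$
On $U$ we have $|u_i-\xi_i|=1-\xi_iu_i$. Thus $F(u)$ differs from $n-\langle\xi,u\rangle+R(u)$ by at most twice the number of clean pixels, and
$$\mathbb E\big(\langle\xi,\hat u\rangle-R(\hat u)\big)\ge\mathbb EG(\xi)-\rho'n\ge-\rho'n.\tag{11}$$
Combining this with $\mathbb E(2\langle\xi,\hat u\rangle-R(\hat u))\le H$ and $\mu\le2/L$ gives
$$\mathbb E\langle\xi,\hat u\rangle\le K\mu n,\qquad\mathbb ER(\hat u)\le Kn/L.\tag{12}$$
Set $u^+=\hat u$. Since $\xi$ is symmetric, we can enlarge the probability space to carry $u^-\in U$ such that $(\xi,u^-)$ has the law of $(-\xi,-\hat u)$.

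**Random curves.** Choose $w\in[1,L]$ with
$$c_1w^{1-q_1}+c_2w^{-q}\le\tau+2.\tag{13}$$
This is possible because replacing a width $w>L$ by $L$ increases the left side by at most 1. For an integer $k\ge1$ and $1\le j\le k$, put
$$\theta=k^{-1/2},\qquad a_j=16^{k-j}w,\qquad\ell_j=16a_j/\theta,\qquad W=256a_1=16^{k+1}w.$$

All the following random choices are independent of each other and of $(\xi,u^+,u^-)$. Let $X$ be uniform on $[0,\ell_1)$ and $Y$ uniform on $[0,2W)$. The intervals of generation $j$ are $X+\ell_j[m,m+1)$, $m\in\mathbb Z$. Strip $p\in\mathbb Z$ is the set of points $(x,y)$ with $-W/2\le y-Y-pW<W/2$. Give each pair consisting of a strip $p$ and an interval $I$ a fair sign $\sigma_{p,I}$. On strip $p$, define
$$\gamma_0(x,y)=(-1)^p(Y+pW-y),\qquad\gamma_j(x,y)=\gamma_{j-1}(x,y)+\sigma_{p,I}\,\theta\operatorname{dist}(x,\partial I),$$
where $I$ is the interval of generation $j$ containing $x$. Put $t=\gamma_k/w$. The curves are the zero set of $t$.

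The $j$th increment has modulus at most $8a_j$, so $|\gamma_j-\gamma_0|\le9a_1$. The function $\gamma_0$ is a continuous triangular wave, equal to $\pm W/2$ on the strip boundaries. At a fixed pixel, $\gamma_0$ is uniform on $[-W/2,W/2]$. It is independent of $X$ and of the parity and signs of the strip containing that pixel. In particular, $t_i$ has a symmetric law.

For $I$ of generation $j$, the *core* of $(p,I)$ is the set of pixels in strip $p$ with $x$ in the middle half of $I$ and $|\gamma_{j-1}|\le a_j$. Its sign is $\sigma=\sigma_{p,I}$. On the core, the $j$th increment has modulus at least $4a_j$, and the later increments total less than $a_j$. Therefore
$$\sigma\gamma_l\ge2a_j\quad(j\le l\le k),\qquad\text{and hence}\qquad\sigma t\ge2.\tag{14}$$
It follows that all cores are disjoint. A core of generation $j$ has at most $M_j=3\ell_ja_j=48a_j^2/\theta$ pixels. For each pixel $i$ and each $\sigma=\pm1$,
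$$\mathbb P(i\text{ lies in a core of generation }j\text{ and sign }\sigma)=\frac12\cdot\frac{2a_j}W\cdot\frac12=\frac{a_j}{2W}.\tag{15}$$

**Joining the two images.** With $\bar u=(u^++u^-)/2$ and $d=(u^+-u^-)/2$, define pixelwise
$$v=\bar u+\tfrac12\big(|t+d|-|t-d|\big).$$
Then $v_i$ lies between $u_i^-$ and $u_i^+$, so $v\in U$. Also $v_i=u_i^\pm$ wherever $\pm t_i\ge1$. This formula concentrates the additional second differences on creases, where the concave Hessian penalty is cheap.

**Lemma 4.2.** *We have $\mathbb E\langle\xi,v\rangle=\mathbb E\langle\xi,\hat u\rangle$ and*
$$\mathbb ER(v)\le\mathbb ER(\hat u)+K(1+\tau)n/W.$$

*Proof.* Since $v_i-\bar u_i$ is odd in $t_i$, its mean over the curves is zero. This gives the first claim.

For the second, condition on $u^\pm$ and fix a pixel $i=(x,y)$. Let $S$ be its $3\times3$ neighborhood in $\Omega$. Each of the events "$t\ge1$ on $S$" and "$t\le-1$ on $S$" has probability at most $1/2$. If $\mathcal E$ is the event that neither occurs, then
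$$\mathbb Er_i(v)\le\tfrac12\big(r_i(u^+)+r_i(u^-)\big)+\mathbb E[r_i(v)\mathbf 1_{\mathcal E}].\tag{16}$$

If $S$ meets two strips, then $|\gamma_0|\ge W/2-2$ with constant sign on $S$, so $\mathcal E$ does not occur. Extend the formula for $t$ from the strip of $i$ to all of $S$, and write it as $z+\phi$ with $z=t_i$ and $\phi_i=0$. On $\mathcal E$ this agrees with $t$. Given $\phi$, the variable $z$ has density at most $w/W$. With $\omega=\max_S|\phi|$, the event $\mathcal E$ forces $|z|\le1+\omega$.

Let $g$ be any array on $S$. The first differences of $|z+g|$ are no larger in modulus than those of $g$. The two Hessians have the same norm unless $z+g$ changes sign on $S$. That happens only for $z$ in an interval of length $\operatorname{osc}_Sg$, and then the Hessian of $|z+g|$ has norm at most $4\operatorname{osc}_Sg$. Thus
$$\int_{|z|\le1+\omega}r_i(|z+g|)\,dz\le2(1+\omega)r_i(g)+4c_2(\operatorname{osc}_Sg)^{1+q}.$$
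Apply this to $g=\phi\pm d$ and use (2). We get
$$\mathbb E[r_i(v)\mathbf 1_{\mathcal E}]\le\frac{Kw}W\,\mathbb E\Big[(1+\omega)r_i(\phi)+c_2\omega^{1+q}+\sum_\pm\Big((1+\omega)r_i(u^\pm)+c_2(\operatorname{osc}_Su^\pm)^{1+q}\Big)\Big].\tag{17}$$

Given $X$, a horizontal difference of $w\phi$ is a sum of $k$ independent centered terms bounded by $\theta$. Its second moment is at most $k\theta^2=1$. Vertical differences of $w\phi$ have modulus at most 1. Hence $\mathbb E[\omega^2\mid X]\le K/w^2$.

Next, $\|(\nabla\phi)_i\|\le2\omega$ and $\|(\nabla^2\phi)_i\|\le2J/w$, where $J$ counts the generations with an interval endpoint or midpoint in $(x-1,x+1)$. The integer $J$ depends only on $X$, and
$$\mathbb EJ^q\le\mathbb EJ\le\sum_j4/\ell_j\le1/w.$$
By Hölder's inequality and (13),
$$\mathbb E\big[(1+\omega)r_i(\phi)+c_2\omega^{1+q}\big]\le K\big(c_1w^{-q_1}+c_2w^{-1-q}\big)\le K(1+\tau)/w.$$

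Now sum (16) and (17) over $i$, bound the oscillations by (3), and average over $u^\pm$. This yields
$$\mathbb ER(v)\le\mathbb ER(\hat u)+\frac{K(1+\tau)n}W+\frac{Kw}W\big(\mathbb ER(\hat u)+N\big).$$
By (12) and $w\le L\le N$, the last term is at most $Kn/W$. ∎

**Altering the noise.** We use Marton's transportation inequality [13]: a law $\nu$ on $\{-1,1\}^m$ can be coupled with the uniform law $\pi$ so that the expected number of differing coordinates is at most $\sqrt{m\,\mathrm{KL}(\nu\|\pi)/2}$.

**Lemma 4.3.** *Fix $e\in\{-1,1\}^\Omega$ and $0<s<1$, and put $\Gamma=sk^{3/4}/(\sqrt{48}\,W)$. There is a random $\xi'$, uniform on $\{-1,1\}^\Omega$, such that*
$$\mathbb E\langle\xi'-\xi,v\rangle\ge\Gamma\big(\mathbb E\langle e-\xi,\hat u\rangle-sn\big).$$

*Proof.* Put $\beta_j=s/\sqrt{M_j}$, so that $\sum_j\beta_ja_j/W=\Gamma$. In each core of generation $j$ and sign $\sigma$, replace each $\xi_i$ by $\sigma e_i$, independently with probability $\beta_j$. Call the result $\zeta$. By (14), $v=u^\sigma$ on such a core. By (15) and the law of $u^-$,
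$$\mathbb E\langle\zeta-\xi,v\rangle=\frac\Gamma2\,\mathbb E\big[\langle e-\xi,u^+\rangle+\langle-e-\xi,u^-\rangle\big]=\Gamma\,\mathbb E\langle e-\xi,\hat u\rangle.\tag{18}$$

We now correct the distribution of $\zeta$. On a fixed set $T$ of $m\le M_j$ pixels, the replacement rule with a fair sign produces a law $\nu_T$ whose density with respect to the uniform law is
$$\tfrac12\sum_{\sigma=\pm1}\prod_{i\in T}(1+\sigma\beta_je_i\zeta_i).$$
The second moment of this density is
$$\tfrac12\big[(1+\beta_j^2)^m+(1-\beta_j^2)^m\big]\le\cosh(m\beta_j^2)\le e^{m^2\beta_j^4/2}.$$
By Jensen's inequality, the relative entropy is at most $m^2\beta_j^4/2$. Marton's inequality then provides a Markov kernel that takes $\nu_T$ to the uniform law and changes at most $m^{3/2}\beta_j^2/2\le s\beta_jm/2$ coordinates on average. The kernel depends only on $T$, $j$ and $e$. Apply it to $\zeta$ on each core, with fresh randomness, to define $\xi'$ there. Outside the cores, put $\xi'=\xi$.

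Let $\Omega_j$ be the union of the cores of generations at most $j$. Let $\mathcal F_j$ be generated by $X,Y$, the signs of those generations, and $\xi'$ on $\Omega_j$. The cores of generation $j+1$ are determined by $\mathcal F_j$ and avoid $\Omega_j$. Given $\mathcal F_j$, their signs and the values of $\xi$ outside $\Omega_j$ are still independent and fair. So $\zeta$ has independent laws $\nu_T$ on these cores, and $\xi'$ is conditionally uniform on their union. Likewise, given $\mathcal F_k$, it is uniform outside $\Omega_k$.

Set $\Omega_{k+1}=\Omega$. For any fixed sign array $\eta$, the variables $2^{|\Omega_j|}\mathbf 1\{\xi'=\eta\text{ on }\Omega_j\}$ therefore form a martingale starting at 1. Hence $\mathbb P(\xi'=\eta)=2^{-n}$.

Finally, (15) gives
$$\mathbb E\|\xi'-\zeta\|_1\le\sum_js\beta_j\frac{na_j}W=s\Gamma n.$$
Since $|v_i|\le1$, the claim follows from (18). ∎

*Proof of Theorem 4.1.* As $\xi'$ has the law of $\xi$, Lemmas 4.2 and 4.3 and (11) give
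$$\begin{aligned}\mathbb EG(\xi)&\ge\mathbb E\big(\langle\xi',v\rangle-R(v)\big)\\&\ge\mathbb EG(\xi)-\rho'n-\frac{K(1+\tau)n}W+\Gamma\big(\mathbb E\langle e-\xi,\hat u\rangle-sn\big).\end{aligned}$$
Therefore
$$\frac1n\,\mathbb E\langle e-\xi,\hat u\rangle\le s+\frac{K(1+\tau+\rho'W)}{sk^{3/4}}.$$
Take $s=\delta/2$ and $k=\lceil K_2((1+\tau)/\delta^2)^{4/3}\rceil$ with $K_2$ large. If $K_1$ is large in terms of $K_2$, then (10) implies $\rho'W\le4(\varepsilon+\rho)16^{k+1}L\le1$. Thus, for every fixed $e\in\{-1,1\}^\Omega$,
$$\mathbb E\langle e-\xi,\hat u\rangle\le\delta n.$$
Choosing $e$ to be the signs of $f$ gives
$$\|f\|_1=\mathbb E\langle e-\xi,f\rangle\le\delta n+2\,\mathbb E\|\hat u-f\|_1,$$
which implies the first assertion. Choosing $e$ to be the signs of $\mathbb E\hat u$ and using (12) gives the second. ∎

## 5. Critical noise level and comparison with TV$\ell_1$.

We apply both theorems to a fixed scene. Let $\varphi:[0,1]^2\to[-1,1]$ be continuous and not identically zero, and let $f_{(x,y)}=\varphi(x/N,y/N)$.

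**Corollary 5.1.** *Fix $0<\alpha<\frac12\int|\varphi|$. There is $A\ge1$, depending only on $q_1,q_2,\alpha$ and $\int|\varphi|$, such that for all $c_1,c_2\ge0$ and any choice of global minimizers of (1),*
$$\limsup_{N\to\infty}\frac1n\mathbb E\|\hat u-f\|_1\le\alpha\qquad\text{if}\quad\varepsilon\ge A\,(1+c_2)^{-1/q_2}e^{-\tau^{4/3}/A},$$
$$\liminf_{N\to\infty}\frac1n\mathbb E\|\hat u-f\|_1>\alpha\qquad\text{if}\quad\varepsilon\le A^{-1}(1+c_2)^{-1/q_2}e^{-A\tau^{4/3}}.$$

*Proof.* In Theorem 3.1, let $g$ be the average of $f$ on each of $m^2$ equal dyadic squares. For fixed $m$ we have $R(g)=O(N)$. Letting $N\to\infty$ and then $m\to\infty$ bounds the upper limit by $Ke^{-\kappa_0\tau^{4/3}}/(\varepsilon L)$. For the second assertion, use Theorem 4.1 with a fixed $\delta<\frac12\int|\varphi|-\alpha$. ∎

To make this explicit, put $\vartheta=(1-q_1)/(1-q_1+q_2)$. If $c_1=0$ or $q_1=1$, then $\tau=c_1$. Otherwise
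$$\max\{c_1,\ c_1^{1-\vartheta}c_2^\vartheta\}\le\tau\le2\max\{c_1,\ c_1^{1-\vartheta}c_2^\vartheta\}.$$
The lower bound follows from $w\ge1$ and the weighted arithmetic–geometric mean inequality. The upper bound follows by taking $w=\max\{1,(c_2/c_1)^{1/(1-q_1+q_2)}\}$. Substitution in Corollary 5.1 gives Table 1.

**Table 1.** The weight that is necessary and sufficient, up to constant factors, for limiting error at most $\alpha$ as $\varepsilon\to0$.

| Regime | Required weight |
|---|---|
| TV$\ell_1$ ($q_1=1$, $c_2=0$) | $c_1\asymp(\log\frac1\varepsilon)^{3/4}$ |
| $c_2/c_1$ bounded, any exponents | $c_1\asymp(\log\frac1\varepsilon)^{3/4}$ |
| $c_1>0$ fixed, $q_1<1$ | $c_2\asymp(\log\frac1\varepsilon)^{3/(4\vartheta)}$ |
| $c_1$ fixed, with $q_1=1$ or $c_1=0$ | $c_2\asymp\varepsilon^{-q_2}$ |

If the two weights are kept comparable, as they are in [10], they must eventually be retuned at the same rate as the weight of TV$\ell_1$. If only $c_2$ is increased, the exponents $q_1=q_2=0.9$ used in [10] require $c_2\asymp(\log\frac1\varepsilon)^{15/2}$. The convex hybrid model $q_1=q_2=1$ requires $c_2\asymp1/\varepsilon$.

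## 6. Conclusions.

For global minimizers on fine grids, we have located the level of symmetric salt-and-pepper noise at which NCTV$\ell_1$ breaks down, up to constants in the prefactor and the exponent. The Hessian term contributes a power of $c_2$, and both terms contribute exponentially through the edge cost $\tau$. For scenes that avoid the extreme grey values, the failure is due to the model, since the clean pixels still determine the scene. Our constants are not optimized, so we make no numerical prediction at the noise levels tested in [10]. The theorems also leave open the behavior of stationary points whose objective values are far from minimal, which the reweighted algorithm may return.
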